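# A Short Correctness Proof for Searching AND/OR Graphs with Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahanti, Ghose and Sadhukhan gave a best-first algorithm, S2, for AND/OR graphs that may contain cycles. Their main theorem concerns finitely branching graphs whose arc costs are bounded below by a positive constant. It states that S2 with an admissible heuristic outputs the minimal sum-cost whenever a finite acyclic solution graph exists, and reports failure on a finite graph that has none. We prove this theorem, under the same hypotheses, from two short lemmas. The usual argument shows that the bottom-up computation is optimal on the explored graph, and then compares that optimum with the true one. We instead compare the computed values directly with one fixed solution graph. The same two lemmas prove the correctness of the companion algorithm S1 on finite graphs.

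## 1 Introduction

An AND/OR graph describes how a problem can be reduced to subproblems. The classical method for finding a cheapest solution in such a graph is AO\* [Martelli and Montanari 1978; Nilsson 1980], which requires the graph to be acyclic. The paper [Mahanti, Ghose and Sadhukhan 2003], cited below as MGS, gave two algorithms, S1 and S2, that do not have this requirement. It analysed them through a theory of maximal extendable subgraphs (MESs).

This paper gives a shorter analysis of the same algorithms. The theorems are those of MGS, and our contributions concern only the proofs:

1. One invariant (Lemma 4.2) shows that, given a solution graph and an admissible heuristic, the bottom-up computation reaches the start node and does not overestimate its cost.
2. With a description of what the computation returns (Lemma 4.1), this yields the main theorem, namely Theorems 5.1 and 5.2 of MGS. It also yields their Theorem 4.1 on S1.
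3. The Sub-problem Composition Theorems of MGS are no longer needed. Since they have independent interest, the Appendix proves them briefly.

No earlier result is assumed in any proof.

## 2 Definitions and Previous Work

### 2.1 Definitions

The *implicit graph* $G$ is a directed graph with a start node $s$. It may be infinite and may have cycles and self-loops. Every node has finitely many children, and every arc $(x,y)$ has a real cost $c(x,y)\ge\delta$, where $\delta>0$ is fixed. A node without children is a *leaf*, and is either *terminal* or *nonterminal*. Every other node is *internal*, and is either an AND node or an OR node. We write $d(x)$ for the least number of arcs on a path from $s$ to $x$ in $G$.

A *heuristic* is a function $\hat h$ from nodes to $[0,\infty]$ that equals $0$ at terminal leaves and $\infty$ at nonterminal leaves.

An *explicit graph* $G'$ is a finite subgraph of $G$ that contains $s$, and in which each node has either all of its outgoing arcs or none. Nodes with no children in $G'$ are its *tips*. To *expand* a tip is to add its children and outgoing arcs to $G'$.

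### 2.2 Algorithms for Acyclic AND/OR Graphs

The bottom-up method of [Martelli and Montanari 1973] extends the shortest-path algorithm of [Dijkstra 1959]. AO\* works top-down, and records its current choices by marking arcs. Its optimality under admissible heuristics is treated in [Bagchi and Mahanti 1983]. The customary proof introduces $h'(n)$, the least cost of a potential solution below $n$ in the explicit graph. It shows that the algorithm computes $h'$, and that $h'$ is at most the true optimal cost $h^*$.

### 2.3 Algorithms for Cyclic AND/OR Graphs

Other algorithms for cyclic graphs appear in [Chakrabarti 1994; Jiménez and Torras 2000], both reviewed in MGS. Depth-first methods are studied in [Bonet and Geffner 2005].

The work closest to ours is [Knuth 1977], which generalizes Dijkstra's algorithm to cheapest derivations under possibly cyclic rules. S1 and the inner loop of S2 are essentially its additive case. A concise analysis is given in [Felzenszwalb and McAllester 2007]. Their Lemma 1 shows that everything derivable is reached, and their Theorem 2 shows that the computed values are optimal.

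### 2.4 Motivation for Current Work

The shortest earlier route to the main theorem that we know combines Knuth's result with the customary AO\* proof. Besides extracting a solution and proving termination, it needs three facts:

- (a) The inner loop reaches $s$ if the explicit graph contains a potential solution.
- (b) The values it computes equal $h'$.
- (c) A solution graph, cut off at the tips, is a potential solution of no greater cost, so that $h'\le h^*$.

MGS follow the same plan in their Lemmas 5.1–5.4, proving (b) by a double induction. But the theorem needs only one consequence of (a)–(c): that $s$ is reached with a value at most $h^*(s)$. We prove this directly, in about the space that the concise proof of (b) takes alone. Neither $h'$ nor any optimal-substructure property is required.

The ingredients are classical. Exhibiting an open node on a good solution is the device behind Dijkstra's and Knuth's algorithms, A\* [Hart, Nilsson and Raphael 1968], and the "leading nodes" of MGS. Our marked arcs come from AO\*, and our termination argument is the depth bound for A\*. The simplification lies in the choice of invariant.

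## 3 Framework for Cyclic AND/OR Graphs

**Definition 3.1.** A *partial solution* below $n$ is a finite acyclic subgraph $M$ of $G$, containing $n$, such that:

1. every node of $M$ is reachable from $n$ in $M$;
2. a node that has children in $M$ has exactly one if it is an OR node, and all its children from $G$ if it is an AND node.

The nodes without children in $M$ are its *ends*. We call $M$ a *solution graph* if all its ends are terminal leaves. We call it a *potential solution graph* (psg) of $G'$ if it lies in $G'$ and all its ends are tips of $G'$.

**Definition 3.2.** Let $\Gamma(x,M)$ be the set of children of $x$ in $M$. The *cost* of $x$ in $M$ is

$$
\beta(x,M)=
\begin{cases}
\hat h(x) & \text{if $x$ is an end of $M$,}\\
\sum_{y\in\Gamma(x,M)}\bigl[c(x,y)+\beta(y,M)\bigr] & \text{otherwise.}
\end{cases}
\tag{1}
$$

Let $h^*(n)$ be the infimum of $\beta(n,D)$ over the solution graphs $D$ below $n$, with $h^*(n)=\infty$ if there are none. The heuristic is *admissible* if $\hat h\le h^*$.

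Costs in a solution graph are finite, and decrease strictly along its arcs. Also, if $x$ is an end of a partial solution $M$ below $s$, then applying (1) along a path from $s$ to $x$ gives

$$
\beta(s,M)\ \ge\ \delta\,d(x)+\hat h(x). \tag{2}
$$

**Remark 3.1.** These definitions agree with those of MGS.

(i) An MES is grown downwards from its root, and growth is halted wherever it would create a cycle. The solution graphs and psgs of MGS are MESs in which this never happens. They are acyclic, and conversely each of our solution graphs and psgs can be grown without such a halt.

(ii) Solution graphs are finite, as in Section 2.1 of MGS. Otherwise an infinite path would count as one.

(iii) Where MGS leave $h^*(n)$ undefined, we put $h^*(n)=\infty$. Under either convention, admissibility imposes no condition at such a node.

## 4 Algorithm S1

Both algorithms rest on one procedure, which we state for an arbitrary explicit graph. It computes values $h(x)$, and pointers $front(x)$ that S2 uses to choose its next expansion. We allow ties to be broken arbitrarily, which covers the tie-breaking rules of MGS.

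### 4.1 Algorithm S1

**Procedure Bottom_Up$(G')$**

- **B1.** Make CLOSED empty. Let OPEN consist of the tips $x$ of $G'$, each labelled *eligible*, with $h(x)=\hat h(x)$ and $front(x)=x$.
- **B2.** While $s$ is not in CLOSED and OPEN has an eligible node:
  - **B2.1.** Select an eligible node $q$ in OPEN with least $h(q)$.
  - **B2.2.** If $q$ is not a tip, set $front(q)=front(y)$, where the child $y$ is chosen as follows.
    - If $q$ is an OR node, $y$ minimizes $c(q,y)+h(y)$ among the children in CLOSED.
    - If $q$ is an AND node, $y$ is the first child whose front is not a terminal leaf. If all the fronts are terminal leaves, $y$ is the first child.
  - **B2.3.** Move $q$ from OPEN to CLOSED. For each parent $p$ of $q$ in $G'$ that is not in CLOSED, put $v=c(p,q)+h(q)$ and do the following.
    - If $p$ is not in OPEN, insert it with $h(p)=v$. Otherwise replace $h(p)$ by $\min\{h(p),v\}$ if $p$ is an OR node, and by $h(p)+v$ if it is an AND node.
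    - Label $p$ eligible if it is an OR node, or if all its children are in CLOSED.
- **B3.** If $s$ is not in CLOSED, set $h(s)=\infty$. Discard OPEN and the eligibility labels.

**Algorithm S1** applies to finite $G$. It runs Bottom_Up$(G)$. If $h(s)<\infty$, it outputs $h(s)$ with SUCCESS, and otherwise it reports FAILURE. (MGS omit the fronts from S1, where they do not affect the run.)

### 4.2 Working of S1

Call a node *closed* if it is in CLOSED. Each pass through B2 closes a new node of the finite graph $G'$, so every call terminates. The value and front of a closed node stay fixed for the rest of the call. Steps B1 and B2.3 therefore maintain the following rule, which holds whenever the condition of B2 is tested.

> **(E)** An unclosed tip $x$ is eligible, with $h(x)=\hat h(x)$. Any other unclosed node $x$ is eligible exactly when it is an OR node with some child closed, or an AND node with all children closed. Then $h(x)$ is the minimum or the sum, respectively, of $c(x,y)+h(y)$ over its closed children $y$.

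### 4.3 Analysis of S1

Both lemmas concern a single call of Bottom_Up on any explicit graph $G'$.

**Lemma 4.1.** *If the call closes $s$, there is a psg $M$ below $s$ such that $\beta(s,M)=h(s)$ and $front(s)$ is an end of $M$. Moreover, if $front(s)$ is a terminal leaf, then $M$ is a solution graph.*

**Proof.** When a non-tip node is closed, mark all its outgoing arcs if it is an AND node, and the arc to the child chosen in B2.2 if it is an OR node. Each marked arc leads to a node closed earlier, so the marked arcs form no cycle. Hence the nodes and marked arcs reachable from $s$ along marked arcs form a psg $M$. By (E), $h$ satisfies the recursion (1) on $M$, so $h(s)=\beta(s,M)$.

Fronts originate at tips and are copied along marked arcs, so $front(s)$ is an end of $M$. By B2.2, if the front of a node of $M$ is a terminal leaf, the same is true of all its children in $M$. So if $front(s)$ is a terminal leaf, then so is every front in $M$. Each end is its own front, and is therefore a terminal leaf. $\square$

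**Lemma 4.2.** *Let $\hat h$ be admissible, and let $D$ be any solution graph below $s$ in $G$. Then the call closes $s$, with $h(s)\le\beta(s,D)$.*

**Proof.** Let $U$ be the set of nodes common to $D$ and $G'$, and write $b(x)=\beta(x,D)$. The part of $D$ reachable from $x$ is a solution graph, so $\hat h(x)\le b(x)$. We maintain the invariant

$$
h(u)\le b(u)\quad\text{for every closed } u\in U, \tag{3}
$$

which holds vacuously at first.

Suppose that (3) holds at a test of B2 and that $s$ is not closed. Among the unclosed nodes of $U$, which include $s$, choose $x$ with least $b(x)$. We claim that $x$ is eligible and $h(x)\le b(x)$.

If $x$ is a tip, it is eligible with $h(x)=\hat h(x)\le b(x)$. Otherwise $x$ is internal, so it has children in $D$, and these lie in $G'$. They have smaller $b$-values than $x$, so they are closed. By (E) and (3), $x$ is eligible and

$$
h(x)\ \le\sum_{y\in\Gamma(x,D)}\bigl[c(x,y)+h(y)\bigr]\ \le\sum_{y\in\Gamma(x,D)}\bigl[c(x,y)+b(y)\bigr]\ =\ b(x).
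$$

This proves the claim. The loop therefore continues, and selects some node $q$. If $q\in U$, then the choices of $q$ and $x$ give

$$
h(q)\le h(x)\le b(x)\le b(q).
$$

Thus (3) is preserved, and the loop can stop only when $s$ is closed. At that point (3) gives $h(s)\le b(s)$. $\square$

**Theorem 4.1.** *Let $G$ be finite. If there is a solution graph below $s$, then S1 ends with SUCCESS and outputs $h^*(s)$. Otherwise it ends with FAILURE.*

**Proof.** The tips are the leaves of $G$, so we may take $\hat h=0$ at internal nodes, which is admissible. If a solution graph exists, Lemma 4.2 gives $h(s)\le h^*(s)<\infty$. Conversely, suppose $h(s)<\infty$. The ends of the psg in Lemma 4.1 are leaves, and by (2) none is nonterminal. So this psg is a solution graph, and $h(s)\ge h^*(s)$. $\square$

## 5 Algorithm S2

S2 grows an explicit graph from $s$, and calls Bottom_Up after each expansion.

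### 5.1 Algorithm S2

- **S2.1.** Let $G'$ consist of $s$ alone, and set $front(s)=s$. Set $h(s)=\infty$ if $s$ is a nonterminal leaf, and $h(s)=0$ otherwise.
- **S2.2.** While $front(s)$ is not a terminal leaf and $h(s)\ne\infty$, expand $front(s)$ and call Bottom_Up$(G')$.
- **S2.3.** Report SUCCESS, with output $h(s)$, if $front(s)$ is a terminal leaf. Otherwise report FAILURE.

### 5.2 Working of S2

We use the graph in Figure 1(a) of MGS. Here $s$ is an AND node, $p,q,r$ are OR nodes, and $t$ is a terminal leaf. The arcs $(s,p)$, $(s,q)$, $(p,q)$, $(q,p)$ and $(r,t)$ cost $1$, while $(p,r)$ and $(q,r)$ cost $5$. Take $\hat h=0$, and let $D$ be the solution graph obtained by deleting the two arcs between $p$ and $q$.

| After expanding | $h(r)$ | $h(p)$ | $h(q)$ | $h(s)$ | $front(s)$ |
|---|---|---|---|---|---|
| $s$ | – | 0 | 0 | 2 | $p$ |
| $p$ | 0 | 1 | 0 | 3 | $q$ |
| $q$ | 0 | 5 | 5 | 12 | $r$ |
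| $r$ | 1 | 6 | 6 | 14 | $t$ |

The costs of $r,p,q,s$ in $D$ are $1,6,6,14$. They bound every row, as (3) asserts. This includes the second row, where $p$ takes its value through the arc $(p,q)$, which is not in $D$.

### 5.3 Analysis of S2

**Theorem 5.1 (Main theorem).** *Let $G$ be a finitely branching AND/OR graph with arc costs at least $\delta>0$.*

1. *If there is a solution graph below $s$ and $\hat h$ is admissible, then S2 ends with SUCCESS and outputs $h^*(s)$. Here $G$ may be infinite.*
2. *If $G$ is finite and there is no solution graph below $s$, then S2 ends with FAILURE, for any heuristic.*

**Proof.** Both parts are immediate if $s$ is a leaf, so assume that it is internal. After any call that leaves $h(s)<\infty$, Lemma 4.1 and (2) show that $n=front(s)$ is a tip and that

$$
\delta\,d(n)+\hat h(n)\le h(s). \tag{4}
$$

In particular, $n$ is not a nonterminal leaf. So every iteration expands an internal node that has not been expanded before.

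(1) Applying Lemma 4.2 to each solution graph shows that every call closes $s$, with $h(s)\le h^*(s)<\infty$. By (4), every expanded node lies within $h^*(s)/\delta$ arcs of $s$. Since branching is finite, there are only finitely many such nodes, and S2 stops. As $h(s)<\infty$, it stops with $front(s)$ a terminal leaf, and reports SUCCESS. By Lemma 4.1, $h(s)$ is then the cost of a solution graph. Hence $h(s)\ge h^*(s)$, and equality follows.

(2) S2 stops because $G$ has finitely many nodes. If the last call closed $s$, then $front(s)$ is not a terminal leaf, since Lemma 4.1 would otherwise give a solution graph. If it did not close $s$, then $front(s)$ is still the internal node just expanded. In both cases S2 reports FAILURE. $\square$

**Remark 5.1.**

(i) We did not assume that the infimum $h^*(s)$ is attained. In part 1, the final marked graph attains it.

(ii) In part 1, every expanded node other than $s$ is a non-leaf end of a psg below $s$ of cost at most $h^*(s)$, and no node is expanded twice. This is the fact behind the iteration bound in Theorem 5.3 of MGS.

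## 6 Summary

The correctness of S2 rests on two facts about one bottom-up computation. The value given to a closed start node is the cost of a subgraph, which is acyclic because its arcs lead to nodes closed earlier. Under an admissible heuristic, that value is at most the cost of every solution graph, because the cheapest unclosed node that such a graph shares with the explicit graph is eligible at each step. Together these facts bound the depth of the search and determine its output.

## Appendix: Sub-problem Composition

Nothing above depends on this appendix. Let $H$ be $G$ or an explicit graph, and let $A$ be a set of nodes without children in $H$. Call a node *$A$-solvable* if some partial solution below it lies in $H$ and has all its ends in $A$.

**Theorem A.1.** *Let $n$ have children in $H$. If $n$ is an OR node, it is $A$-solvable exactly when some child is. If $n$ is an AND node, it is $A$-solvable exactly when every child is.*

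**Proof.** Given a partial solution for $n$, the parts reachable from the children of $n$ in it show that those children are $A$-solvable.

Conversely, let $M_1,\dots,M_k$ witness the $A$-solvability of the children concerned, with $k=1$ for an OR node. Give each node of their union the least index $i$ for which it lies in $M_i$, and keep only the outgoing arcs that it has in that $M_i$. The index never increases along a kept arc. A cycle would therefore have constant index and lie in one $M_i$, which is impossible.

If $n$ is not already in the union, add it with its arcs to the $k$ children. No arc enters the added node, so no cycle arises. The part reachable from $n$ is now a partial solution. Each of its ends is an end of some $M_i$, and so lies in $A$. $\square$

This is the construction of MGS, in which earlier graphs take priority. The index argument replaces their inductive verification of it.

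In their terminology, a node of $G$ has type I when it is $A$-solvable for the set $A$ of terminal leaves. It has type I or II when it is $A$-solvable for the set of all leaves, and type III otherwise. These two choices of $A$ give their Theorem 3.1. Taking $A$ to be the set of tips of an explicit graph gives their Theorem 3.2.
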